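# A Version of Chubanov's Method Whose Number of Parallel Iterations Is Sublinear in the Bit Size

Claude

*Autonomous unpublished manuscript*

We consider the problem of finding a positive solution of $Ax=0$, where $A$ is an integer $m\times n$ matrix of rank $m$ whose minors are at most $2^L$ in absolute value, and $L\ge n$. With the basic procedure of Wei and Roos, Chubanov's method needs $O(n^{2.5}L)$ consecutive iterations. Interior-point methods need $\tilde O(\sqrt m\,L)$. For every fixed $\varepsilon>0$ we give a deterministic method that needs $O(L^{\varepsilon}\min\{\sqrt{mnL},\,mn\})$ consecutive iterations. Each iteration consists of polynomially many independent linear algebra tasks and takes polylogarithmic parallel time. This improves the parallel time of interior-point methods when $L\ge n^{1+c}$ for a constant $c>0$ and $\varepsilon$ is small enough. The total work is polynomial, of degree $2^{O(1/\varepsilon)}$, so the sequential running time is not improved.

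**Keywords:** *Homogeneous feasibility problem, Chubanov's method, Iteration bound, Parallel algorithm.*

## 1. Introduction

Let $A$ be an integer $m\times n$ matrix of rank $m$, with $1\le m<n$. Our subject is the problem

$$
\text{find } x\in\mathbb R^n \quad\text{such that}\quad Ax=0,\quad x>0. \tag{1}
$$

Throughout, $L$ is a given integer such that $L\ge n$ and every minor of $A$ is at most $2^L$ in absolute value. The bit size of $A$ has this property, but often a smaller number will do.

Chubanov's method [3] for (1) alternates between a Basic Procedure (BP), which bounds the coordinates of the solutions, and a rescaling of the columns of $A$. It calls the BP $O(nL)$ times, and the original BP takes $O(n^3)$ iterations per call. Wei and Roos [19] used Nesterov's excessive gap technique to obtain $O(n\sqrt n)$ iterations per call, each of them more expensive; see also [16]. This gives $O(n^{2.5}L)$ iterations in total. The rescaling methods of [5, 7] lead to $\tilde O(n^2L)$ iterations, where $\tilde O$ hides logarithmic factors. Interior-point methods need $O(\sqrt n\,L)$ iterations [17], or $\tilde O(\sqrt m\,L)$ with a weighted barrier [9].

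These iterations consist of linear algebra that can be done in polylogarithmic time on polynomially many processors. So the iteration bounds measure how much of the computation is sequential. All of them are linear in $L$. The method of [8] takes only $\tilde O(L)$ long steps, but each is computed by $\tilde O(n^2)$ consecutive coordinate updates. The recent strongly polynomial algorithms [13, 10] remove $L$ altogether, but the bound in [10] is of order $n^{50}$ for (1). As far as we know, $\tilde O(\sqrt m\,L)$ is the best previous bound on the parallel time with polynomial work, unless $L$ exceeds a very high power of $n$.

We continue the exchange of many cheap iterations for fewer expensive ones. By an *iteration* we mean a batch of independent *tasks*, each of one of the following kinds:

- computing the projection matrix of a rescaled constraint matrix;
- multiplying such a matrix by a vector, followed by entrywise operations;
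- entrywise operations on vectors, such as sums, signs, maxima and minima.

**Theorem 1.1.** *Fix $0<\varepsilon\le1$. There is a deterministic algorithm that, given $A$ and $L$, solves (1) or decides that it is infeasible in*

$$
O\big(L^{\varepsilon}\min\{\sqrt{mnL},\ mn\}\big) \tag{2}
$$

*iterations. Each iteration takes $O(L^{C})$ bit operations, with $C=2^{O(1/\varepsilon)}$, and has parallel time polylogarithmic in $L$. The hidden constants depend only on $\varepsilon$.*

For example, let $m=\Theta(n)$ and let the entries of $A$ have $b\ge\log n$ bits, so that one may take $L=\Theta(nb)$. Up to the factor $L^\varepsilon$, the interior-point bound $n^{1.5}b$ is replaced by $\min\{n^{1.5}\sqrt b,\ n^2\}$. The theorem has two limitations. It gives no gain over interior-point methods when $L=\tilde O(n)$, as for matrices with small entries. And its total work, though polynomial, is far larger than that of [3, 8, 19].

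Several ingredients have a history. Assigning a primal or dual sign to every coordinate by means of diagonal scalings, with circuits as hidden witnesses, is the framework of [13, 10]. Primal and dual coordinate bounds with a small product also occur in [10], where they are computed by solving linear programs. Recursion under a promised bound on the size of a hidden witness is in the spirit of Parys [15] and of the quasi-polynomial algorithms in [14, 18]. Our reweighting rule is that of boosting [6], our way of merging branches is alternation [2], and our BP is of Peaceman–Rachford type [12].

We add two things. The first is a BP whose iteration count depends on the promised size and not on $n$. The second is a charging argument showing that all calls along a branch can share one budget.

Section 2 contains the notation and the algorithms. In Section 3 we prove their correctness and the bound (2). Section 4 deals with the cost of an iteration.

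## 2. Preliminaries

We write $\mathcal N_A$ and $\mathcal R_A$ for the null space and the row space of $A$, and $P_A$ and $Q_A$ for the orthogonal projections onto them. The matrix

$$
H_A:=P_A-Q_A=I-2A^T(AA^T)^{-1}A
$$

is symmetric and orthogonal. The all-one vector is $\mathbf 1$, and $e_i$ is the $i$-th unit vector. Absolute values and signs of vectors are taken entrywise, with $\operatorname{sgn}0=1$.

A *witness of sign $1$* is a nonzero vector $w\ge0$ in $\mathcal N_A$. A *witness of sign $-1$* is a nonzero vector $w\geq0$ in $\mathcal R_A$. So a witness of sign $\sigma$ satisfies $H_Aw=\sigma w$. The next lemma is standard.

**Lemma 2.1.** *For each $i$ there is exactly one sign $\xi_i^*$ such that some witness $w$ of this sign has $w_i>0$. One can choose $w$ with all nonzero entries in $[1,2^L]$ and, if $\xi^*_i=1$, with at most $m+1$ nonzero entries.*

**Proof.** Existence follows from Farkas' lemma, and uniqueness from $\mathcal N_A\perp\mathcal R_A$. We may take $w$ on an extreme ray of the cone of nonnegative vectors in its subspace. Then $w$ has minimal support in that subspace, which for $\mathcal N_A$ means at most $m+1$ nonzero entries. By Cramer's rule, $w$ can be scaled so that its nonzero entries are absolute values of minors of $A$. ∎

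Problem (1) is feasible if and only if $\xi^*=\mathbf 1$. Our main task is to compute $\xi^*$.

For $u\in\mathbb Z^n$ let $D_u=\operatorname{diag}(2^{u_1},\dots,2^{u_n})$. If $w$ is a witness of sign $\sigma$ for $A$, then $w(u):=D_u^{-\sigma}w$ is a witness of sign $\sigma$ for $AD_u$. The following three notions refer to a fixed witness $w$ of sign $\sigma$. They occur only in the analysis, and the index $i$ in them ranges over the support of $w$.

The *gap* of $i$ at $u$ is

$$
\delta_i(u):=\log_4\frac{\max_j w_j(u)}{w_i(u)}\ \ge 0 .
$$

A vector $\xi\in\{-1,1\}^n$ is *$\tau$-correct at $u$* if $\xi_i=\sigma$ whenever $\delta_i(u)\le\tau$.

For $f\in\mathbb Z^n$, the *mass* of $w$ is

$$
\mu_\tau(u,f):=\sum_i 4^{-\sigma f_i}\,\varphi\big(2\tau-\delta_i(u)\big),\qquad \varphi(t):=\min\{1,16^t\}.
$$

One may think of $f_i$ as a prediction of $\xi_i^*$ with confidence $|f_i|$. The mass essentially counts the indices with gap at most $2\tau$. Correctly predicted indices get a small weight and wrongly predicted ones a large weight.

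The BP is given as Algorithm 1.

---

**Algorithm 1:** $\rho=\mathrm{BP}(H,T)$

1: **for** $i=1,\dots,n$ **in parallel do**
2: $\quad y=0$; $\alpha_i=0$; $\beta_i=0$
3: $\quad$ **repeat** $T$ times
4: $\qquad z=Hy$
5: $\qquad \alpha_i=\alpha_i+1+|z_i|-z_i$; $\ \beta_i=\beta_i+1+|z_i|+z_i$
6: $\qquad y=|z|+e_i$
7: $\quad\rho_i=\beta_i/\alpha_i$

---

The main algorithm uses the constants

$$
h=\lceil 3/\varepsilon\rceil,\qquad r=16^h,\qquad c_j=16^{-j}\ \ (0\le j<h),\qquad c_h=0 .
$$

Its input consists of a level $\ell\ge0$, vectors $u,f\in\mathbb Z^n$, and a budget $Z$ that is an integer power of $2$. We will show that its output is $r^\ell$-correct at $u$ for every witness with $\mu_{r^\ell}(u,f)\le Z$. The subroutine BRANCH uses the values $\ell,u,f,Z$ of the call of SIGNS that started it.

---

**Algorithm 2:** $\mathrm{SIGNS}(\ell,u,f,Z)$

1: **if** $Z<1$ **then return** $\operatorname{sgn}f$
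2: **if** $\ell=0$ **then**
3: $\quad\rho=\mathrm{BP}(H_{AD_{u+f}},17Z)$
4: $\quad$ **return** the vector with entries $\operatorname{sgn}(4^{f_i}\rho_i-1)$
5: **return** $\mathrm{BRANCH}(1,u,\mathbf 1,0,0)$

**Subroutine** $\mathrm{BRANCH}(t,v,\xi,a,b)$

6: **if** $t=2r$ **then return** $\operatorname{sgn}(v-u)$
7: **for all** $j,k\in\{0,\dots,h\}$ with $a+c_j\le64$ and $b+c_k\le64$ **in parallel do**
8: $\quad p=\min\{j,k\}$
9: $\quad\xi'=\mathrm{SIGNS}(\ell-1,\ v,\ f+p\xi,\ 2Z/4^p)$
10: $\quad\eta^{jk}=\mathrm{BRANCH}(t+1,\ v+r^{\ell-1}\xi',\ \xi',\ a+c_j,\ b+c_k)$
11: **return** $\max_j\min_k\eta^{jk}$, taken entrywise

---

The pairs admitted in line 7 form a product set. It always contains $(h,h)$, because $c_h=0$. Hence line 11 is well defined.

Every branch makes $2r-1$ rescaling steps and uses the signs of one step as a prediction for the next. A good prediction allows a high confidence $p$, and hence a small budget in line 9. We will see that a witness can be badly predicted in only a few steps. The algorithm does not know which steps these are, so it tries all possibilities within a fixed allowance. The index $j$ serves the witnesses of sign $1$, and $k$ those of sign $-1$.

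## 3. Iteration Bound

We first show that the BP gives a primal and a dual bound for every coordinate, and that the product of these bounds does not depend on $n$.

**Lemma 3.1.** *Let $T\ge1$ and $\rho=\mathrm{BP}(H_A,T)$. Every witness $w$ of sign $\sigma$ satisfies*

$$
w_i^2\le\frac{\rho_i^{\sigma}}{T}\,\|w\|^2,\qquad i=1,\dots,n .
$$

**Proof.** Fix $i$ and consider one pass through lines 4–6, with $z=H_Ay$ and $y'=|z|+e_i$. Since $\|z\|=\|y\|$, we have $\|y'\|^2=\|y\|^2+2|z_i|+1$. So the final values satisfy

$$
\|y\|^2=\alpha_i+\beta_i-T\le\frac{\alpha_i\beta_i}{T}, \tag{3}
$$

where the inequality is equivalent to $(\alpha_i-T)(\beta_i-T)\ge0$.

Next, $H_Aw=\sigma w$ gives $\sigma w^Tz=w^Ty$. Both $w$ and $|z|-\sigma z$ are nonnegative, so

$$
w^Ty'=w^Ty+w^T(|z|-\sigma z)+w_i\ \ge\ w^Ty+w_i\,(1+|z_i|-\sigma z_i).
$$

Summing over the passes, the final $y$ satisfies $w^Ty\ge\alpha_iw_i$ if $\sigma=1$, and $w^Ty\ge\beta_iw_i$ if $\sigma=-1$. The Cauchy–Schwarz inequality and (3) now give the claim. ∎

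The proof does not use that $A$ is integral, so the lemma applies to every $AD_u$. With $T=4n$ it yields, for each $i$, the cut $w_i\le\frac12$ on $\mathcal N_A\cap[0,1]^n$ or on $\mathcal R_A\cap[0,1]^n$. What matters below is that a much smaller $T$ is enough for witnesses of small mass.

In the next three lemmas a witness $w$ of sign $\sigma$ is fixed.

**Lemma 3.2.** *Let $\tau$ be a positive integer and let $\xi$ be $\tau$-correct at $v$. If $\xi_i=\sigma$, then $\delta_i(v+\tau\xi)=\delta_i(v)$. If $\xi_i\ne\sigma$, then $\delta_i(v+\tau\xi)=\delta_i(v)-\tau>0$.*

**Proof.** Let $M$ be the largest entry of $w(v)$. The step multiplies the entries with $\xi_i=\sigma$ by $2^{-\tau}$, and the largest entry is among them. The other entries are smaller than $4^{-\tau}M$ and are multiplied by $2^\tau$, so they stay below $2^{-\tau}M$. Hence the new largest entry is $2^{-\tau}M$, and both statements follow. ∎

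The following lemma is the charging argument.

**Lemma 3.3.** *Let $\tau$ be a positive integer, $1\le t\le 2r$, $v^1=u$ and $\xi^0=\mathbf 1$. For $1\le s<t$ let $\xi^s$ be $\tau$-correct at $v^s$, and let $v^{s+1}=v^s+\tau\xi^s$. For $1\le s\le t$ put*

$$
E_s:=\sum_{i:\ \xi_i^{s-1}\ne\sigma}4^{-\sigma f_i}\,\varphi\big(2\tau-\delta_i(v^s)\big).
$$

*(a) If $t<2r$, then $E_t\le\mu_\tau(v^t,f)\le\mu_{r\tau}(u,f)$.*

*(b) If $t<2r$, then $E_1+\dots+E_t\le4\,\mu_{r\tau}(u,f)$.*

*(c) If $t=2r$, then $\operatorname{sgn}(v^t-u)$ is $r\tau$-correct at $u$.*

**Proof.** Let $s\le t<2r$. By Lemma 3.2, $\delta_i(v^s)\ge\delta_i(u)-(2r-2)\tau$. As $\varphi$ is nondecreasing,

$$
\varphi\big(2\tau-\delta_i(v^s)\big)\le\varphi\big(2r\tau-\delta_i(u)\big)=:\Phi_i . \tag{4}
$$

This proves (a).

For (b), fix $i$. Let $s_1<s_2<\cdots$ be the indices $s\le t$ with $\xi_i^{s-1}\ne\sigma$, and put $\theta_k=2\tau-\delta_i(v^{s_k})$. For $k\ge2$, Lemma 3.2 gives $\theta_k=\theta_{k-1}+\tau$ and $\theta_k<2\tau$. So at most two of the $\theta_k$ are nonnegative. For the negative ones, the values $\varphi(\theta_k)=16^{\theta_k}$ form a geometric sequence with ratio $16^\tau\ge16$. By (4) every value $\varphi(\theta_k)$ is at most $\Phi_i$. Hence

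$$
\sum_k\varphi(\theta_k)\le\Big(2+\frac{16}{15}\Big)\Phi_i\le4\Phi_i .
$$

Multiplying by $4^{-\sigma f_i}$ and summing over $i$ yields (b).

For (c), let $\delta_i(u)\le r\tau$. Each step with $\xi^s_i\ne\sigma$ lowers the gap by $\tau$ and leaves it positive. So at most $r-1$ of the $2r-1$ steps are of this kind. Thus $v^{2r}_i-u_i=\tau\sum_{s=1}^{2r-1}\xi_i^s$ is nonzero and has sign $\sigma$. ∎

**Lemma 3.4.** *If $\mu_{r^\ell}(u,f)\le Z$, then $\mathrm{SIGNS}(\ell,u,f,Z)$ is $r^\ell$-correct at $u$.*

**Proof.** Suppose first that $Z<1$. An index with $\delta_i(u)\le r^\ell$ contributes $4^{-\sigma f_i}$ to the mass. So $\sigma f_i>0$, and line 1 returns the right sign. For $Z\ge1$ we use induction on $\ell$.

Let $\ell=0$. Scale $w$ so that the largest entry of $w(u)$ is $1$, and put $\bar w=w(u+f)$. On the support of $w$ we have $\bar w_i^2=4^{-\sigma f_i}16^{-\delta_i(u)}$, and hence $\|\bar w\|^2\le\mu_1(u,f)\le Z$. If $\delta_i(u)\le1$, then Lemma 3.1, applied to $AD_{u+f}$ with $T=17Z$, gives

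$$
\frac{4^{-\sigma f_i}}{16}\le\bar w_i^2\le\frac{\rho_i^\sigma}{17}.
$$

So $(4^{f_i}\rho_i)^\sigma>1$, and line 4 returns $\sigma$ in position $i$.

Now let $\ell\ge1$ and $\tau=r^{\ell-1}$. A call $\mathrm{BRANCH}(t,v^t,\xi^{t-1},a,b)$ is reached through outputs $\xi^1,\dots,\xi^{t-1}$ of line 9, with $v^1=u$, $\xi^0=\mathbf 1$ and $v^{s+1}=v^s+\tau\xi^s$. By the *counter* and the *index* of $w$ we mean $a$ and $j$ if $\sigma=1$, and $b$ and $k$ if $\sigma=-1$. We say that the call is *good* if

- $\xi^s$ is $\tau$-correct at $v^s$ for $1\le s<t$, and
- the counter of $w$ is at most $16(E_1+\dots+E_{t-1})/Z$.

The call in line 5 is good. We show by backward induction on $t$ that every good call returns a vector that is $r\tau$-correct at $u$. For $t=2r$ this is Lemma 3.3(c).

Consider a good call with $t<2r$. By Lemma 3.3(a), $E_t\le Z$. Let $q$ be the largest number in $\{0,\dots,h\}$ with $E_t\le16^{-q}Z$. Then $c_q\le16E_t/Z$. This follows from the maximality of $q$ if $q<h$, and from $c_h=0$ otherwise. So the counter of $w$ plus $c_q$ is at most

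$$
16(E_1+\dots+E_t)/Z\le64, \tag{5}
$$

where we used Lemma 3.3(b). Hence line 7 admits the value $q$ for the index of $w$.

Take any admitted pair $(j,k)$ in which the index of $w$ equals $q$. Then $p\le q$, so $E_t\le16^{-p}Z$. Replacing $f$ by $f+p\xi^{t-1}$ multiplies the weight of $i$ by $4^{-p}$ if $\xi_i^{t-1}=\sigma$, and by $4^p$ otherwise. Together with Lemma 3.3(a) this gives

$$
\mu_\tau(v^t,\ f+p\xi^{t-1})\le4^{-p}Z+4^pE_t\le 2Z/4^p .
$$

By the statement for level $\ell-1$, the vector $\xi'$ in line 9 is $\tau$-correct at $v^t$. In view of (5), the call in line 10 is good. Therefore $\eta^{jk}_i=\sigma$ for every $i$ with $\delta_i(u)\le r\tau$.

Fix such an $i$. If $\sigma=1$, then $\eta_i^{qk}=1$ for all admitted $k$, so $\max_j\min_k\eta_i^{jk}=1$. If $\sigma=-1$, then $\eta_i^{jq}=-1$ for all admitted $j$, so $\max_j\min_k\eta^{jk}_i=-1$. This completes both inductions. ∎

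We turn to the number of iterations. Let $N_\ell(Z)$ be the number taken by $\mathrm{SIGNS}(\ell,u,f,Z)$ when the parallel loops are run side by side. It does not depend on $u$ or $f$.

**Lemma 3.5.** *Put $K_1=33\sqrt r$ and $K_2=520$. For $Z\ge1$ and $\gamma\in\{1,2\}$,*

$$
N_\ell(Z)\le\big((19+8r)K_\gamma^{\ell}-8r\big)Z^\gamma .
$$

**Proof.** At level $0$ we compute one projection matrix, make $17Z$ passes and form the signs. So $N_0(Z)\le17Z+2\le19Z^\gamma$.

Let $\ell\ge1$. Consider one branch, with choices $(j_t,k_t)$ for $t=1,\dots,2r-1$. Its recursive calls have the budgets $Z_t=2Z/4^{p_t}$, where $p_t=\min\{j_t,k_t\}$. We have $16^{-p_t}\le c_{j_t}+c_{k_t}+1/r$. So the conditions in line 7 imply

$$
\sum_tZ_t^2=4Z^2\sum_t16^{-p_t}\le4Z^2(64+64+2)=K_2Z^2 .
$$

By the Cauchy–Schwarz inequality, also

$$
\sum_tZ_t\le\sqrt{2r\cdot520}\;Z\le K_1Z .
$$

For each $t$, at most four further iterations are needed: one to form $f+p\xi$, one for the recursive call if $Z_t<1$, one to update $v$, and one for line 11. Line 6 adds one more. Therefore

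$$
N_\ell(Z)\le8r+\max\sum_{t:\,Z_t\ge1}N_{\ell-1}(Z_t),
$$

where the maximum is over the branches. By induction on $\ell$,

$$
N_\ell(Z)\le 8r+\big((19+8r)K_\gamma^{\ell-1}-8r\big)K_\gamma Z^\gamma .
$$

Since $K_\gamma\ge2$ and $Z\ge1$, the lemma follows. ∎

**Lemma 3.6.** *The vector $\xi^*$ can be computed within the iteration bound (2).*

**Proof.** Let $\kappa\ge0$ be the largest integer with $16^\kappa(m+1)\le n$, and let $Z$ be the smallest power of $2$ with $Z\ge4^{-\kappa}n$. Then

$$
1\le 4^\kappa(m+1)\le4^{-\kappa}n\le Z<8\sqrt{(m+1)n}. \tag{6}
$$

Put $\ell=\lceil\log_rL\rceil$ and call $\mathrm{SIGNS}(\ell,0,-\kappa\mathbf 1,Z)$.

For a given $i$, take the witness of Lemma 2.1. It has $\delta_i(0)\le L/2\le r^\ell$. Its mass is at most $4^\kappa(m+1)$ if its sign is $1$, and at most $4^{-\kappa}n$ otherwise. By (6) and Lemma 3.4, the $i$-th entry of the output is $\xi_i^*$.

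The choice of $h$ gives $33\le520\le16^3\le r^\varepsilon$, and we have $r^\ell\le rL$. Hence $K_1^\ell\le(rL)^{1/2+\varepsilon}$ and $K_2^\ell\le(rL)^\varepsilon$. Now (2) follows from Lemma 3.5 and (6). ∎

If $\xi^*\ne\mathbf 1$, then (1) is infeasible. Otherwise we still have to produce a solution. We use the following bound of Lieder [11] for Halpern's iteration. Let $F:\mathbb R^n\to\mathbb R^n$ be nonexpansive in the Euclidean norm, with a fixed point $\bar x$. If $y^0=0$ and $y^{k+1}=\frac{k+1}{k+2}F(y^k)$, then

$$
\|y^k-F(y^k)\|\le\frac{2\|\bar x\|}{k+1}. \tag{7}
$$

**Lemma 3.7.** *If $\xi^*=\mathbf 1$, then a solution of (1) can be computed within the iteration bound (2).*

**Proof.** Define

$$
\pi_i:=\max\{x_i:\ Ax=0,\ \mathbf 1^Tx=1,\ x\ge0\}.
$$

By Lemma 2.1, $1\geq\pi_i\ge2^{-L}/n>2^{-2L}$. For $1\le i\le n$ and $1\le k\le2L$ consider the matrix

$$
\begin{pmatrix}A&0\\ \mathbf 1^T-2^ke_i^T&1\end{pmatrix}.
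$$

It has rank $m+1$. Expansion along the last row shows that its minors are at most $(n+1+2^{2L})2^L\le2^{4L}$ in absolute value. Its null space contains a nonnegative vector with positive last entry if and only if $\pi_i>2^{-k}$. We apply Lemma 3.6 to these $2nL$ matrices side by side. This yields powers of two $d_i$ with $d_i<\pi_i\le2d_i$.

Let $D=\operatorname{diag}(d)$, and let $x^{(i)}$ be a vertex at which $\pi_i$ is attained. The vector $D^{-1}x^{(i)}$ has at most $m+1$ nonzero entries. All of them are at most $2$, and the $i$-th exceeds $1$. So $\bar x:=\sum_iD^{-1}x^{(i)}$ satisfies

$$
\bar x\in\mathcal N_{AD},\qquad\bar x\ge\mathbf 1,\qquad\|\bar x\|\le2n\sqrt{m+1}.
$$

The map $F(y)=\mathbf 1+|H_{AD}\,y-\mathbf 1|$ is nonexpansive and fixes $\bar x$. By (7), after $\lceil2n\sqrt{m+1}\rceil$ iterations we have a vector $y$ with $\|y-F(y)\|<2$. Since $F(y)\ge2\cdot\mathbf 1-H_{AD}\,y$, we obtain

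$$
2P_{AD}\,y=y+H_{AD}\,y\ \ge\ 2\cdot\mathbf 1+y-F(y)>0 .
$$

Thus $DP_{AD}\,y$ solves (1). Finally, $n\sqrt m\le\min\{\sqrt{mnL},\,mn\}$ because $L\ge n$. So the additional iterations are within (2). ∎

## 4. Time Complexity per Iteration

It remains to bound the number of tasks in an iteration and the cost of a task. In this section the constants depend on $\varepsilon$, and we use $m<n\le L$ throughout.

A call of SIGNS makes at most

$$
\sum_{t=1}^{2r-1}(h+1)^{2t}\le2(h+1)^{4r-2}\le 2^{4hr}=r^r
$$

calls at the next level, where we used $h+1\le2^h$. So the computation in Lemma 3.6 contains at most $2(r^r)^\ell\le2(rL)^r$ calls. Each call contributes $O(n)$ tasks to an iteration. Lemma 3.7 runs $2nL$ such computations, with $4L$ in place of $L$. Hence an iteration has $O(L^{r+3})$ tasks. The pattern of calls depends only on $m$, $n$, $L$ and $\varepsilon$, so the tasks can be scheduled in advance.

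Next we bound the numbers that occur. Throughout the computation in Lemma 3.6,

$$
\|u\|_\infty\le\sum_{k=1}^{\ell}(2r-1)r^{k-1}=O(L),\qquad\|f\|_\infty\le\kappa+h\ell=O(L),
$$

where $\ell$ is the top level. The budget at most doubles from one level to the next. So by (6) every call of the BP has $T=O(L^2)$.

Each scaling matrix $D$ may be multiplied by a power of two so that it becomes integral with $O(L)$-bit entries, and this does not change $H_{AD}$. Then $H_{AD}=G/\nu$, where $\nu=\det(AD^2A^T)$ and the entries of $G$ are integers of $O(L^2)$ bits. After $k$ passes of the BP, the quantities $\nu^ky$, $\nu^k\alpha_i$ and $\nu^k\beta_i$ are integral. In the last stage of Lemma 3.7, the vector $(k+1)\nu^ky^k$ is integral. We store these integers. Their length grows by $O(L^2)$ bits per pass, so all numbers have $O(L^4)$ bits. Line 4 of Algorithm 2 only requires the sign of $4^{f_i}\beta_i-\alpha_i$.

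Sums, products and comparisons of integers can be computed with polynomially many bit operations in polylogarithmic parallel time. The same holds for products, determinants and adjugates of integer matrices [1, 4]. So each task takes $L^{O(1)}$ bit operations, with an absolute constant in the exponent, and parallel time polylogarithmic in $L$. An iteration therefore takes $O(L^{r+O(1)})$ bit operations, where $r=2^{O(1/\varepsilon)}$, and polylogarithmic parallel time. Together with Lemmas 3.6 and 3.7, this proves Theorem 1.1.

Applying the theorem with $\varepsilon/2$ absorbs the logarithmic factors. Hence, for every fixed $\varepsilon>0$, problem (1) can be solved with polynomial work in parallel time $O\big(L^\varepsilon\min\{\sqrt{mnL},\,mn\}\big)$.

## References

[1] Berkowitz, S.J. (1984), On computing the determinant in small parallel time using a small number of processors, *Information Processing Letters*, 18(3), 147-150.

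[2] Chandra, A.K., Kozen, D.C. and Stockmeyer, L.J. (1981), Alternation, *Journal of the ACM*, 28(1), 114-133.

[3] Chubanov, S. (2015), A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming*, 153(2), 687-713.

[4] Cook, S.A. (1985), A taxonomy of problems with fast parallel algorithms, *Information and Control*, 64, 2-22.

[5] Dadush, D., Végh, L.A. and Zambelli, G. (2016), Rescaling algorithms for linear conic feasibility, arXiv:1611.06427.

[6] Freund, Y. and Schapire, R.E. (1997), A decision-theoretic generalization of on-line learning and an application to boosting, *Journal of Computer and System Sciences*, 55(1), 119-139.

[7] Hoberg, R. and Rothvoss, T. (2016), An improved deterministic rescaling for linear programming algorithms, arXiv:1612.04782.

[8] Jiang, S., Kyng, R. and Zöcklein, G. (2026), Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

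[9] Lee, Y.T. and Sidford, A. (2014), Path finding methods for linear programming: Solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow, *Proceedings of FOCS 2014*, 424-433.

[10] Li, Y., Tang, J. and Fang, C. (2026), Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

[11] Lieder, F. (2021), On the convergence rate of the Halpern-iteration, *Optimization Letters*, 15, 405-418.

[12] Lions, P.L. and Mercier, B. (1979), Splitting algorithms for the sum of two nonlinear operators, *SIAM Journal on Numerical Analysis*, 16(6), 964-979.

[13] OpenAI (2026), Manuscript on a strongly polynomial algorithm for linear programming, as described in [10].

[14] OpenAI (2026), Randomized quasipolynomial-time mean-payoff games, Preprint (github.com/openai/math).

[15] Parys, P. (2019), Parity games: Zielonka's algorithm in quasi-polynomial time, *Proceedings of MFCS 2019*, 10:1-10:13.

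[16] Peña, J. and Soheili, N. (2017), Solving conic systems via projection and rescaling, *Mathematical Programming*, 166, 87-111.

[17] Renegar, J. (1988), A polynomial-time algorithm, based on Newton's method, for linear programming, *Mathematical Programming*, 40, 59-93.

[18] Soleymani, A. and Farina, G. (2026), A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122.

[19] Wei, Z. and Roos, C. (2018), Using Nesterov's excessive gap method as basic procedure in Chubanov's method for solving a homogeneous feasibility problem, *Iranian Journal of Operations Research*, 9(2), 95-105.
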